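# THE PERCOLATION THRESHOLD OF STATIONARY TURNING-BAND FIELDS AND OF THEIR ANISOTROPIC TARGETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we study whether the turning-band method of Matheron (1973) preserves the percolation threshold of a stationary Gaussian field. The band processes are independent, centered, stationary, Gaussian and Hölder continuous, with correlations $o(1/\log\log r)$ at distance $r$. In the plane, we prove that every sum of $n\ge2$ non-parallel bands has critical level exactly zero. We prove the same for every continuous centered stationary planar Gaussian field with correlations $o(1/\log\log r)$. Neither result assumes symmetry, positive correlations or differentiability. In dimension $d\geq3$, on the contrary, finitely many bands always destroy the phase transition: every excursion set percolates. Finally, for $d\ge3$, we consider random band directions with a bounded density and polynomially decaying band correlations. At levels above the threshold where the crossing probabilities of the target start to decay polynomially, the number of bands needed to avoid spurious macroscopic connections in a cube of side $L$ is of order $\log L$.

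2020 *Mathematics Subject Classification.* 60G60; 60G15; 60K35.

*Key words and phrases.* Turning bands; Gaussian field; anisotropy; excursion set; percolation; sharp threshold.

## 1. Introduction

The excursion sets $\{X>\ell\}$ of a stationary Gaussian field $X$ are a classical model of random media. Their connectivity governs flow and transport (Renard and Allard, 2013). Its main parameter is the critical level $\ell_c$, below which an unbounded component appears. In the plane, the symmetry between $X$ and $-X$ has long suggested that $\ell_c=0$ (Zallen and Scher, 1971).

Such media are often generated by the turning-band method (TBM) of Matheron (1973). It replaces the target field by a sum
$$X(x)=\sum_{i=1}^n Y_i(x\cdot u_i),\qquad x\in\mathbb R^d, \tag{1}$$
of independent one-dimensional processes in directions $u_1,\dots,u_n$. Biermé, Moisan and Richard (2015) adapted the method to the anisotropic fractional Brownian fields (AFBF) of Bonami and Estrade (2003). They bounded the error on the variogram and examined numerically which statistical properties the simulations retain. Like Mantoglou and Wilson (1982) and Tompson *et al.* (1989), they observed stripes when the bands are few. These stripes reflect a feature present for every finite $n$: the covariance of (1) does not decay along the hyperplanes $u_i^\perp$. An error bound on variograms does not tell how this affects connectivity.

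Results on Gaussian percolation do not tell it either. After the work of Molchanov and Stepanov (1983), Alexander (1996) and Beffara and Gayet (2017), the equality $\ell_c=0$ was proved for classes of symmetric, positively correlated planar fields (Rivera and Vanneuville, 2020; Muirhead and Vanneuville, 2020). The closest result to ours is that of Muirhead, Rivera and Vanneuville (2023), who removed the positivity assumption. Their fields are smooth, have the symmetries of the square lattice, and have correlations that decay in all directions, possibly very slowly. This excludes both the fields (1) and general anisotropic targets. Symmetry enters these proofs through Russo–Seymour–Welsh estimates, which are delicate without it even for independent models (Bollobás and Riordan, 2010). Some lattice models with dependence along lines were studied by Pete (2008) and Hilário and Sidoravicius (2019).

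In this paper, we prove that $\ell_c=0$ for planar turning-band fields with at least two bands and for planar anisotropic fields, under mild assumptions on continuity and on the decay of correlations. Two bands therefore give the exact critical level in the plane. In higher dimensions, we show that $\ell_c=+\infty$ for every finite $n$. For random directions, we then find the order of the number of bands that removes this artifact from a finite window.

The main novelty of the planar proof is that it uses no Russo–Seymour–Welsh estimate. It is based on arches in a half-plane, which cross their own translates. Arches go back to Harris (1960) and Gandolfi *et al.* (1988), who combined them with positive association. We combine them with a sharp threshold estimate. That estimate uses the hypercontractive method of Chatterjee (2014) and Muirhead *et al.* (2023), and an averaging over translations in the spirit of Benjamini *et al.* (2003).

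## 2. The critical level of turning-band fields

**2.1. Excursion sets and band processes.** Unless otherwise stated, fields are centered, stationary and Gaussian, with positive variance and continuous paths. We write $K(x)=\mathbb E(X(0)X(x))$ and
$$\ell_c(X)=\sup\{\ell:\ \{X>\ell\}\text{ has an unbounded component with positive probability}\}.$$

A *band process* is such a field on $\mathbb R$ whose covariance $C$ satisfies, for some $\beta>0$,
$$C(0)-C(t)=O(|t|^\beta)\quad(t\to0),\qquad C(t)=o\Big(\frac1{\log\log|t|}\Big)\quad(|t|\to\infty). \tag{2}$$
A *turning-band field with $n$ bands* is a field (1) whose $Y_i$ are independent band processes and whose $u_i$ are pairwise non-parallel unit vectors. The laws of the $Y_i$ may differ, so weights are included in them. Parallel bands can always be merged.

**2.2. Planar fields.** Our main result covers both simulation fields and target fields.

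**Theorem 2.1.** *Let $X$ be a continuous centered stationary Gaussian field on $\mathbb R^2$. Assume that either*

*(a) $X$ is a turning-band field with $n\ge2$ bands, or*

*(b) $K(x)=o(1/\log\log|x|)$ as $|x|\to\infty$.*

*Then, almost surely, for every $\varepsilon>0$, all components of $\{|X|\ge\varepsilon\}$ are bounded, and each of the sets $\{|X|<\varepsilon\}$ and $\{X>-\varepsilon\}$ has exactly one unbounded component. In particular, $\ell_c(X)=0$.*

The proof is given in Appendix A (Sections A.1 to A.4). The condition $n\ge2$ is necessary, since the excursion sets of a single band are unions of parallel strips.

The bands still affect the size of the bounded components. On a segment of length $L$ in $u_1^\perp$, the sum of the other bands exceeds $-C\sqrt{\log L}$ with probability at least $1/2$. Independently, $Y_1(0)$ exceeds $\ell+C\sqrt{\log L}$ with probability at least $L^{-C'}$ for large $L$. Hence, at every level, the tail of the diameter of the component of the origin decays no faster than a power.

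**2.3. Higher dimensions.** In space, one large value of a band raises the field on a whole plane, to which Theorem 2.1 applies.

**Theorem 2.2.** *Let $X$ be a turning-band field on $\mathbb R^d$, $d\ge3$, with any finite number of bands. Almost surely, $\{X>\ell\}$ has an unbounded component for every $\ell\in\mathbb R$.*

*Proof.* Choose a two-dimensional subspace $\Pi\subset u_1^\perp$. For $k\in\mathbb N$ and $y\in\Pi$, write
$$X(ku_1+y)=S_k+X^{(k)}(y),\qquad S_k=\sum_{i:\,u_i\perp\Pi}Y_i(k\,u_1\cdot u_i).$$
After merging bands with parallel projections on $\Pi$, the field $X^{(k)}$ is either zero or a planar turning-band field. Thus $\{X^{(k)}>-1\}$ almost surely has an unbounded component. This is Theorem 2.1 if there are at least two bands, and is immediate otherwise.

The sequence $(S_k)$ is the sum of a random constant and a non-degenerate stationary Gaussian sequence whose covariance tends to zero. By ergodicity, $\sup_kS_k=+\infty$ almost surely. It remains to choose $k$ with $S_k>\ell+1$. □

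## 3. Choice of the number of bands

**3.1. Random directions.** Let $d\ge3$, and let $U_1,U_2,\dots$ be independent unit vectors with a common bounded density on the sphere. Let $(C_u)$ be a measurable family of covariances on $\mathbb R$ such that, for some $\beta\in(0,1)$ and $C_0$,
$$C_u(0)=1,\qquad 1-C_u(t)\le C_0|t|^\beta,\qquad |C_u(t)|\le C_0|t|^{-\beta}. \tag{3}$$
Given the directions, let the $Y_i$ be independent band processes with covariances $C_{U_i}$. The simulation field is
$$X_n(x)=n^{-1/2}\sum_{i=1}^nY_i(x\cdot U_i),$$
and the target is the Gaussian field $X$ with covariance $K(x)=\mathbb E\,C_{U_1}(x\cdot U_1)$.

Let $\ell_*$ be the infimum of the levels $\ell$ such that, for some $b>0$,
$$\mathbb P\big(\text{a path in }\{X>\ell\}\text{ joins }B(0,r)\text{ to }\partial B(0,2r)\big)=O(r^{-b}).$$
Then $\ell_*\geq\ell_c(X)$, with equality when the phase transition of the target is sharp.

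**3.2. Spurious connections.** Let $\mathcal C_{n,L}(\ell)$ be the event that $\{X_n>\ell\}\cap[0,L]^d$ contains a path of diameter at least $L/2$. For $\ell>\ell_*$, the same event for the target has probability tending to zero. Such a path is then an artifact of the simulation.

**Theorem 3.1.** *Under the assumptions of Section 3.1, $\ell_*<+\infty$ and the following holds as $L\to\infty$.*

*(i) For all $\ell\in\mathbb R$ and $\delta>0$, there is $\lambda_->0$ such that $\liminf\mathbb P(\mathcal C_{n,L}(\ell))\ge1-\delta$ if $1\le n\le\lambda_-\log L$.*

*(ii) For all $\ell>\ell_*$, there is $\lambda_+<\infty$ such that $\mathbb P(\mathcal C_{n,L}(\ell))\to0$ if $n\ge\lambda_+\log L$.*

The proof is given in Appendix A (Section A.5).

## 4. Applications

**4.1. Increments of anisotropic fractional Brownian fields.** Consider a planar AFBF $B$ whose topothesy function is bounded and whose Hurst function $h$ takes values in a compact subset of $(0,1)$. By Proposition 2.1 of Biermé *et al.* (2015), its semi-variogram is
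$$\frac12\int_{-\pi/2}^{\pi/2}\tilde c(\theta)\,|x\cdot u(\theta)|^{2h(\theta)}d\theta,$$
where $u(\theta)=(\cos\theta,\sin\theta)$ and $\tilde c\geq0$ is bounded.

Textures are analyzed through increments $X(x)=\sum_ja_jB(x+y_j)$, where the sum is finite and $\sum_ja_j=0$. The field $X$ is continuous and stationary, with
$$K(x)=\int_{-\pi/2}^{\pi/2}\tilde c(\theta)\,C_\theta(x\cdot u(\theta))\,d\theta,\qquad C_\theta(t)=-\frac12\sum_{j,k}a_ja_k\,|t+(y_j-y_k)\cdot u(\theta)|^{2h(\theta)}.$$
In the Taylor expansion of $C_\theta$ for large $|t|$, the terms of order zero and one cancel. Hence $|C_\theta(t)|\le C|t|^{-\beta}$, uniformly in $\theta$, for some $\beta\in(0,1)$, and $K(x)=O(|x|^{-\beta})$. So $X$ satisfies (b).

The same increments of the simulation field of Biermé *et al.* (2015) form a sum (1) whose band covariances are multiples of the $C_{\theta_i}$. It satisfies (a) as soon as two non-parallel bands have non-zero increments. Both increment fields then have critical level zero, whatever the anisotropy, the orientations and the weights.

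**4.2. The Gaussian covariance in space.** The covariance $K(x)=e^{-|x|^2/2}$ on $\mathbb R^3$ is obtained with uniform directions and $C_u(t)=(1-t^2)e^{-t^2/2}$. For this field, connection probabilities decay exponentially at every level above $\ell_c$ (Severo, 2022), so $\ell_*=\ell_c$. Theorem 3.1 therefore gives the order $\log L$ throughout the subcritical phase.

## 5. Conclusion

For bands satisfying (2), we have shown that the TBM gives the exact critical level in the plane as soon as two directions are used. The proof also identifies the critical level of planar Gaussian fields with correlations $o(1/\log\log r)$, without any symmetry assumption. In higher dimensions, no finite number of bands yields a phase transition. In the setting of Section 3, the resulting spurious connections disappear from a window of side $L$ when the number of bands is a large multiple of $\log L$. We have not decided whether percolation occurs at level zero in the plane, and we have not matched the constants $\lambda_-$ and $\lambda_+$.

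## Appendix A: detailed results and proofs

In Sections A.1 to A.4, $X$ satisfies (a) or (b). In case (a), we choose the horizontal unit vector $e_1$ so that $u_i\cdot e_1\ne0$ for all $i$. In case (b), we put $n=1$ and $u_1=e_1$. In both cases,
$$\kappa(r):=\sup\{|K(x)|:\ \min_i|x\cdot u_i|\ge r\}=o(1/\log\log r). \tag{4}$$
In particular, $K(x+te_1)\to0$ for every $x$ as $|t|\to\infty$. Since $X$ is Gaussian, every non-zero horizontal translation is mixing, hence ergodic. In case (b), the whole action of $\mathbb R^2$ is mixing.

We identify the horizontal axis with $\mathbb R$ and write $H$ for the closed upper half-plane. All statements about $H$ also hold for the lower half-plane. We repeatedly use the fact that two paths in a closed convex planar region must meet if their endpoints alternate along its boundary. Connections in open sets can be tested on countably many polygonal paths, which gives the measurability of the events below.

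### A.1. A sharp threshold estimate

For a non-empty family $\mathcal A$ of non-empty compact sets, put
$$T(\mathcal A)=\sup_{\Gamma\in\mathcal A}\min_{x\in\Gamma}X(x),\qquad \mathcal A^\alpha=\{\Gamma+te_1:\ \Gamma\in\mathcal A,\ |t|\le\alpha\}.$$
By continuity of $X$ and separability of the Hausdorff metric, $T(\mathcal A)$ is a limit in probability, in $(-\infty,+\infty]$, of the same quantities for finite families of finite sets.

On a finite set, we can write $X(x)=q_x\cdot\xi$, where $\xi$ is a standard Gaussian vector and $q_x\cdot q_y=K(x-y)$. For a finite family of finite sets, $T(\mathcal A)$ is then piecewise linear in $\xi$. Its gradient is almost everywhere $q_x$, where $x$ is the lexicographically first point of $\bigcup\mathcal A$ with $X(x)=T(\mathcal A)$. We call $x$ the *pivot*.

Let $\xi'$ be an independent copy of $\xi$, and let $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$. We use the Gaussian covariance identity for Lipschitz functions and the hypercontractive inequality (see Chatterjee, 2014):
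$$\mathrm{Cov}(f(\xi),g(\xi))=\int_0^1\mathbb E\big(\nabla f(\xi)\cdot\nabla g(\xi_t)\big)dt,\qquad \mathbb E\big(f(\xi)f(\xi_t)\big)\le\|f\|_{1+t}^2. \tag{5}$$
The second formula holds for all $f\in L^{1+t}$.

**Lemma 1.** *For each $\varepsilon>0$ there is $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and all families $\mathcal A$,*
$$\min\big\{\mathbb P(T(\mathcal A)\ge\varepsilon),\ \mathbb P(T(\mathcal A^\alpha)\le0)\big\}\le(\log\alpha)^{-2}.$$

*Proof.* Put $r=\sqrt\alpha$, $h=2r/\min_i|u_i\cdot e_1|$, $N=\lfloor\alpha/(2h)\rfloor$ and $z_j=jhe_1$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,+\infty]$, with $|\varphi'|\le2/\varepsilon$. For a family $\mathcal B$, set
$$F=\frac1N\sum_{j=0}^{N-1}\varphi\big(T(\mathcal B+z_j)\big),\qquad \bar F=F-\mathbb EF.$$
We claim that, for every integer $p\ge1$,
$$\|\bar F\|_{2p}^2\le\frac{8p}{\varepsilon^2}\Big(\kappa(r)+\frac{4nK(0)\,p}{\log N}\Big). \tag{6}$$

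By bounded convergence, we may assume that $\mathcal B$ is a finite family of finite sets. Let $x_j(\xi)$ be the pivot of $\mathcal B+z_j$. Let $W_{i,t}\in[0,1]$ be the proportion of pairs $(j,k)$ such that $|(x_j(\xi)-x_k(\xi_t))\cdot u_i|<r$. Then
$$|\nabla F(\xi)\cdot\nabla F(\xi_t)|\le\frac4{\varepsilon^2}\Big(\kappa(r)+K(0)\sum_{i=1}^nW_{i,t}\Big). \tag{7}$$

Fix $i$. For $l\in\mathbb Z$, let $m_l(\xi)$ be the proportion of indices $j$ with $x_j(\xi)\cdot u_i\in[lr,(l+2)r)$. We have
$$\sum_lm_l=2,\qquad W_{i,t}\le\sum_lm_l(\xi)\,m_l(\xi_t).$$
By stationarity, $x_j$ has the law of $x_0+z_j$. The intervals $[lr,(l+2)r)-z_j\cdot u_i$, $0\le j<N$, are disjoint, so $\mathbb Em_l\le1/N$. Since $0\le m_l\le1$, hypercontractivity gives
$$\mathbb EW_{i,t}\le\sum_l(\mathbb Em_l)^{2/(1+t)}\le2N^{-(1-t)/2}.$$
As $\|W_{i,t}\|_p\le(\mathbb EW_{i,t})^{1/p}$, it follows that $\int_0^1\|W_{i,t}\|_p\,dt\le4p/\log N$.

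The covariance identity and Hölder's inequality give
$$\mathbb E\bar F^{2p}=\mathrm{Cov}(\bar F^{2p-1},F)\le(2p-1)\,\|\bar F\|_{2p}^{2p-2}\int_0^1\|\nabla F(\xi)\cdot\nabla F(\xi_t)\|_p\,dt.$$
Together with (7), this proves (6).

Take $p=\lceil\log\log\alpha\rceil$. Since $N$ is of order $\sqrt\alpha$, (4) shows that the right side of (6) tends to zero. For large $\alpha$, uniformly in $\mathcal B$, Markov's inequality yields
$$\mathbb P(|\bar F|\ge1/2)\le e^{-2p}\le(\log\alpha)^{-2}.$$
Finally, take $\mathcal B=\mathcal A^{\alpha/2}$, so that $\mathcal A\subset\mathcal B+z_j\subset\mathcal A^\alpha$ for all $j$. Then $T(\mathcal A)\ge\varepsilon$ forces $F=1$, and $T(\mathcal A^\alpha)\le0$ forces $F=0$. One of these two values is at distance at least $1/2$ from $\mathbb EF$. □

### A.2. Absence of large arches

**Proposition 2.** *Let $\varepsilon>0$. Almost surely, there is $R$ such that no path in $H\cap\{|X|>\varepsilon\}$ joins $(-\infty,-R]$ to $[R,+\infty)$.*

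*Proof.* Let $I<J$ be closed intervals of the axis, of length $\alpha$ and at distance at least $30\alpha$. Let $\mathcal A$ be the family of all paths in $H$ from $I$ to $J$.

The endpoints of a member of $\mathcal A^\alpha$ alternate with those of a member of $\mathcal A^\alpha+4\alpha e_1$, so the two paths meet. It is thus impossible that $X>0$ on a path of the first family and $X<0$ on a path of the second. These two events have the same probability. Hence $\mathbb P(T(\mathcal A^\alpha)\le0)\ge1/2$, and Lemma 1 gives, for large $\alpha$,
$$\mathbb P(T(\mathcal A)\ge\varepsilon)\le(\log\alpha)^{-2}.$$

Suppose that a path in $H\cap\{X>\varepsilon\}$ joins $a\le-R$ to $b\ge R$. Define $k$ by $2^k\le b-a<2^{k+1}$, so that $2^k>R$. Divide $[-2^{k+1},2^{k+1}]$ into $128$ intervals of length $\alpha=2^{k-5}$. Then $a$ and $b$ lie in two of them, at distance at least $30\alpha$. The probability that such a path exists is therefore at most $C\sum_{k:\,2^k>R}k^{-2}$, which tends to zero as $R\to\infty$. The same holds for $-X$. □

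### A.3. Absence of percolation in a half-plane

**Proposition 3.** *Let $\varepsilon>0$. Almost surely, every component of $H\cap\{|X|>\varepsilon\}$ that meets the axis is bounded.*

*Proof.* Call a point or a path *positive* if $X>\varepsilon$ on it, and *negative* if $X<-\varepsilon$ on it. Let $S_R=\mathbb R\times[0,R]$.

*Step 1: strips.* We show that, almost surely, the union of the positive paths in $S_R$ starting from a given bounded interval of the axis is bounded. The same then holds for negative paths.

Otherwise, with positive probability, positive paths in $S_R$ starting from $[0,1]$ reach arbitrarily far, say to the right. By ergodicity and sign symmetry, there are almost surely paths in $S_R$, alternately positive and negative, from points $0>x_1>x_2>\cdots$ of the axis to the segment $\{0\}\times[0,R]$. Stop each path when it first hits this segment. Consecutive paths are disjoint, so the heights of their endpoints increase, and hence converge. This contradicts the continuity of $X$.

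*Step 2: counting crossings.* A *crossing* of $S_R$ is a path in $S_R$ from the lower side to the upper side. Its *start* and *end* are the abscissas of its endpoints. Two disjoint crossings have their starts and their ends in the same order.

Let $G_R^+$ and $G_R^-$ be the closures of the sets of starts of positive and of negative crossings. They are disjoint and decrease with $R$. Put $G^\pm=\bigcap_RG_R^\pm$. By Step 1, it suffices to prove that $G^+$ and $G^-$ are almost surely empty. Assume the contrary. By sign symmetry and ergodicity, both are almost surely unbounded in both directions.

For a compact interval $I$, let $A_R(I)$ be the maximal length of an increasing sequence in $I$ whose terms lie alternately in $G^+_R$ and $G^-_R$. Define $A(I)$ in the same way from $G^\pm$. These counts are finite by uniform continuity, and they are subadditive in $I$. By compactness, $A_R(I)$ decreases to $A(I)$.

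The points $\min(G^+\cap[y,\infty))$, $y\in G^-$, form a stationary point process. It is locally finite, since a point of $G^-$ lies between any two of its points. Let $N(s)$ be its number of points in $(0,s]$. By its definition and by the ergodic theorem,
$$|A([0,s])-2N(s)|\le2,\qquad N(s)/s\to\rho\in(0,+\infty]\quad\text{a.s.}, \tag{8}$$
where $\rho$ is deterministic. We now derive a contradiction in each case.

*Step 3: case (a).* Fix $m>0$ and set
$$a=\sup\{t\le-1:\ Y_1(t\,e_1\cdot u_1)\ge m\},\qquad b=\inf\{t\ge s+1:\ Y_2(t\,e_1\cdot u_2)\ge m\}.$$
These points are finite by ergodicity, and $[a,b]\subset[-s,2s]$ with probability tending to one as $s\to\infty$. We label the two bands so that the line through $a$ orthogonal to $u_1$ and the line through $b$ orthogonal to $u_2$ meet above the axis. They bound a triangle with base $[a,b]$. When $[a,b]\subset[-s,2s]$, its sides have length at most $Cs$, with $C$ independent of $m$.

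Take $R$ larger than the height of the triangle. There are $A([0,s])$ crossings of $S_R$ with alternating signs and increasing starts in $(-1,s+1)$. They first hit the union of the two upper sides in the same order. These sides therefore carry an ordered sequence of $A([0,s])$ points of alternating signs.

On the first side, $X$ is the sum of a constant at least equal to $m$ and of the field $X'$ formed by the bands other than $Y_1$. Let $\sigma$ be a unit segment of the line carrying this side. Let $[X']_\sigma$ be the Hölder seminorm of $X'$ on $\sigma$, of an order $\nu>0$ small enough for it to have all moments; such an order exists by (2). Two negative terms of our sequence are separated by a positive one. The number of negative terms in $\sigma$ is thus at most
$$\Big(1+\big([X']_\sigma/\varepsilon\big)^{1/\nu}\Big)\,\mathbf 1\{\min_\sigma X'<-m\}.$$
The position of the line depends only on $Y_1$, while $X'$ is stationary and independent of $Y_1$. Hence the expectation of this bound tends to zero as $m\to\infty$, uniformly over the consecutive unit segments issued from $a$. The second side is treated in the same way.

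It follows that, with probability tending to one, $A([0,s])\le1+V_s$, where $V_s\geq0$, $\mathbb EV_s\le\delta(m)s$ for $s\geq1$, and $\delta(m)\to0$. For large $m$, Markov's inequality contradicts (8).

*Step 4: case (b), tightness of the displacement.* Let $p_0=\mathbb P(G^+\cap[0,1]\ne\emptyset)>0$. Fix $R$, and let $f(D)$ be the probability that some positive crossing of $S_R$ starts in $[-1,2]$ and ends in $(-\infty,D]$. We have $f(-\infty)=0$ by Step 1, and $f(+\infty)\ge p_0$. So
$$D=D_R:=\inf\{D':\ f(D')\ge p_0/2\}$$
is finite. Each of the half-lines $(-\infty,D+1]$ and $[D-1,\infty)$ is reached by a positive crossing from $[-1,2]$ with probability at least $p_0/2$.

Take $\alpha\ge\alpha_0$ with $(\log\alpha)^{-2}<p_0/2$, and put $w=\alpha+2$. By Lemma 1, each of the half-lines $(-\infty,D+w]$ and $[D-w,\infty)$ is reached from $[-w,w]$ by a crossing on which $X>0$, except with probability $(\log\alpha)^{-2}$. The same holds with $X<0$, and after a horizontal translation by $s>0$.

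Suppose that these eight crossings exist. A positive or negative crossing cannot meet the four of opposite sign. Its start $x$ and end $x'$ therefore satisfy
$$x\in(w,s-w)\ \Rightarrow\ x'-D\in(-w,s+w),\qquad x'-D\in(w,s-w)\ \Rightarrow\ x\in(-w,s+w).$$
Let $A'_R$ be defined like $A_R$, with ends in place of starts, and let $I=[-w-1,w+1]$. The two implications, the preservation of order and subadditivity give
$$\big|A_R([0,s])-A_R'(D+[0,s])\big|\le A_R(I)+A_R(s+I)+A'_R(D+I)+A'_R(D+s+I).$$
Each term on the right is bounded by the number of alternations between $\{X\ge\varepsilon\}$ and $\{X\le-\varepsilon\}$ on a horizontal segment of length $2w+2$. This number is finite, and its law does not depend on $R$ or $s$. Since $\alpha$ is arbitrarily large and $D_R$ does not depend on it, the family
$$A_R([0,s])-A'_R(D_R+[0,s]),\qquad R,s>0, \tag{9}$$
is tight.

*Step 5: case (b), conclusion.* Let $A^\downarrow_R$ and $A^\downarrow$ be the counts of Step 2 for the lower half-plane. The second term of (9) is $A_R^\downarrow([0,s])$, evaluated on the field $X(\cdot+(D_R,R))$. For fixed $s$, we have $A_R([0,s])=A([0,s])$ and $A^\downarrow_R([0,s])=A^\downarrow([0,s])$ with probability tending to one as $R\to\infty$. By mixing, (9) converges in law to the difference of independent copies of $A([0,s])$ and $A^\downarrow([0,s])$.

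These differences are tight in $s$, so $A([0,s])$ is tight around its median. By (8), there are numbers $c(s)$ such that $N(s)-c(s)$ is tight.

We finish with an argument of the type used by Aizenman *et al.* (2001). By additivity and stationarity of the point process, $c(s+t)-c(s)-c(t)$ is bounded. For each $\tau>0$, the sequence $k\mapsto c(k\tau)$ thus stays within a bounded distance of a linear one. By (8), $\rho$ is finite and $N(k\tau)-k\tau\rho$ is tight in $k$.

Take $\tau=1/(2\rho)$, and let $\theta$ be the translation by $\tau e_1$. A theorem of Schmidt (1977) states that a real measurable function whose Birkhoff sums under an ergodic probability-preserving transformation are tight is a coboundary. Hence
$$N(\tau)-\tfrac12=g\circ\theta-g$$
for some measurable $g$. Since $N(\tau)$ is an integer, $e^{2\pi ig}\circ\theta=-e^{2\pi ig}$. This is impossible because $\theta$ is mixing. □

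### A.4. Proof of Theorem 2.1

We use a standard topological fact.

**Lemma 4.** *Let $S$ be the plane or a closed half-plane, covered by two relatively open sets $V$ and $W$. Form the bipartite graph whose vertices are the components of $V$ and of $W$, with one edge for each component of $V\cap W$. This graph is a tree. A path in $S$ from one vertex to another meets every vertex of the geodesic between them.*

*Proof.* Since $H_1(S)=0$, the Mayer–Vietoris sequence
$$0\to H_0(V\cap W)\to H_0(V)\oplus H_0(W)\to\mathbb Z\to0$$
is exact. This says that the graph is connected and has no cycle. By compactness, a path in $S$ determines a finite walk through vertices that it meets, and this walk contains the geodesic. □

Fix $\varepsilon>0$, and cover the plane by the open sets $Z=\{|X|<\varepsilon\}$ and $O=\{|X|>\varepsilon/2\}$.

*Step 1: exposed points.* Let $Q$ be a component of $O\cap H$ that meets the axis. Its *span* is the smallest interval containing $Q\cap\mathbb R$. Spans are open, and they are bounded by Proposition 3. Two spans are nested or disjoint, since paths with alternating endpoints meet. Let $\Sigma^+$ be the set of points of the axis that lie in no span. Note that $\Sigma^+\subset Z$.

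If $\Sigma^+$ were empty, each interval $[-R,R]$ would be covered by finitely many spans, hence by a single one. This contradicts Proposition 2. So $\Sigma^+$ is almost surely non-empty and, by ergodicity, unbounded.

All of $\Sigma^+$ lies in one component of $Z\cap H$. Indeed, suppose that $a<b$ in $\Sigma^+$ lie in different components. By Lemma 4, some component $Q$ of $O\cap H$ meets every path in $H$ from $a$ to $b$. It meets $[a,b]$, so its span is contained in $(a,b)$. It is bounded by Proposition 3. We can then avoid $Q$ by going left from $a$ along the axis, following a large half-circle, and returning to $b$ from the right. This is a contradiction.

We define $\Sigma^-$ in the same way from the lower half-plane.

*Step 2: joining the two half-planes.* Let $Z^\pm$ be the component of $Z$ that contains $\Sigma^\pm$. If $Z^+=Z^-$, set $\chi=0$. Otherwise, consider the geodesic from $Z^-$ to $Z^+$ in the tree given by Lemma 4 for the plane. Its second vertex is a component of $O$, and we let $\chi\in\{-1,1\}$ be the sign of $X$ on it.

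The variable $\chi$ is invariant under horizontal translations, so it is almost surely constant. Replacing $X$ by $-X$ preserves $Z$, $O$ and $\Sigma^\pm$, and changes $\chi$ into $-\chi$. Since $X$ and $-X$ have the same law, the constant is zero. Thus $Z^+=Z^-$ almost surely.

*Step 3: circuits.* Call a path in $Z$ from $\Sigma^-$ to $\Sigma^+$ a *bridge*. By Step 2, some disc centered at the origin contains a bridge with positive probability. By ergodicity, there are almost surely bridges lying entirely as far as we wish to the left, and to the right.

Let $z$ be a point of the axis outside $Z$. Choose one bridge strictly on each side of the vertical line through $z$. By Step 1, join their endpoints in $\Sigma^+$ by a path in $Z\cap H$. Join their endpoints in $\Sigma^-$ by a path of $Z$ in the lower half-plane. This gives a loop in $Z$. With a suitable orientation, the argument around $z$ changes by $\pi$ along each of these two paths, and by $0$ along each bridge. The loop has winding number one around $z$, so the component of $z$ in $\{|X|\ge\varepsilon\}$ is bounded.

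Almost surely, this holds for all rational $\varepsilon>0$ and all horizontal lines of rational height. For rational $0<\varepsilon'<\varepsilon$, any component of $\{|X|\ge\varepsilon\}$ lies in a component of the open set $\{|X|>\varepsilon'\}$, which meets such a line. This proves the boundedness assertion for all $\varepsilon>0$.

*Step 4: the unbounded component.* The set $Z^+$ is unbounded, connected and contained in $\{|X|<\varepsilon\}\subset\{X>-\varepsilon\}$. This gives existence for rational $\varepsilon$, hence for all $\varepsilon>0$.

Suppose that $Z$ has two unbounded components. By Lemma 4, some component of $O$ meets every path between them. It is bounded by Step 3, which is impossible since the complement of a disc is connected. For $\{X>-\varepsilon\}$, use the cover by this set and $\{X<-\varepsilon/2\}$. □

### A.5. Proof of Theorem 3.1

*Proof of (i).* We condition on the directions; all bounds are uniform in them. Let $o$ be the center of the cube. By (3), Sudakov's minoration and Gaussian concentration, there is $c>0$ such that, with probability tending to one,
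$$\max_{|t|\le L/10}Y_1(o\cdot U_1+t)\ge c\sqrt{\log L}.$$
Let $t_*$ be the first maximizer. Since $d\ge3$, there is a square $Q$ of side $L/2$, centered at $o+t_*U_1$ and orthogonal to $U_1$. It is contained in the cube. On $Q$, the first band then contributes at least $c/\sqrt{\lambda_-}$ to $X_n$.

The sum $X'$ of the other bands has variance at most one and is independent of $t_*$. Let $T'$ be the supremum of $\min_\Gamma X'$ over paths $\Gamma$ in $Q$ joining two opposite sides. By planar duality, this quantity is non-negative for $X'$ or for $-X'$. Hence $\mathbb P(T'\ge0\mid t_*)\ge1/2$. Since $T'$ is 1-Lipschitz for the uniform norm, Gaussian concentration gives $\mathbb P(T'<-M)\le e^{-M^2/2}$. Choose $M>0$ with $e^{-M^2/2}\le\delta$, and then $\lambda_-$ with $c/\sqrt{\lambda_-}>\ell+M$. □

*Proof of (ii).* We use renormalization with sprinkling, as in Sznitman (2010), and the following decoupling inequality of Muirhead (2023). If a Gaussian field has covariances bounded in absolute value by $\kappa_0$ between $\bigcup\mathcal A$ and $\bigcup\mathcal B$, then
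$$\mathbb P\big(T(\mathcal A)>t+\eta,\ T(\mathcal B)>t+\eta\big)\le\mathbb P(T(\mathcal A)>t)\,\mathbb P(T(\mathcal B)>t)+4\kappa_0/\eta^2. \tag{10}$$
It follows by applying the covariance identity (5) to $\varphi(T(\mathcal A))$ and $\varphi(T(\mathcal B))$, where $\varphi$ rises from $0$ to $1$ on $[t,t+\eta]$ and $|\varphi'|\le2/\eta$.

*Directions.* Let
$$s(w)=\sup_{|v|=1}\frac1n\,\#\{i\le n:\ |v\cdot U_i|\le w\}.$$
With probability tending to one as $n\to\infty$,
$$s(w)\le Cw+n^{-1/3}\quad\text{for all }w,\qquad s(w)\le d/n\quad\text{for }w\le n^{-4d}. \tag{11}$$
The first bound follows from the bounded density and the Vapnik–Chervonenkis inequality for slabs. For the second, $d$ unit vectors with $|v\cdot U_i|\le w$ have determinant at most $d^{d/2}w$ in absolute value. Writing this determinant as a product of successive distances to subspaces shows that $\mathbb E|\det(U_1,\dots,U_d)|^{-1/2}<\infty$. The second bound therefore fails with probability $O(n^dn^{-2d})$.

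*Scales.* Let $T(x,r)$ denote $T(\mathcal A)$ for the family of paths in the closed ball $B(x,2r)$ joining $B(x,r)$ to $\partial B(x,2r)$. Fix $\ell_0\in(\ell_*,\ell)$. Choose $0<b\le\beta/4$ such that the target satisfies $\mathbb P(T(0,r)\ge\ell_0)\le r^{-b}/2$ for large $r$. Choose $\gamma>0$ with $\gamma(2d+b)<b$. For a large $r_0$ and a constant $C_1$ specified below, set
$$r_{k+1}=r_k^{1+\gamma},\qquad \eta_k=C_1\sqrt{s(5r_k^{-\gamma})\log r_k}+r_k^{-\beta/4},\qquad \ell_{k+1}=\ell_k+3\eta_k.$$
Let $p_k$ be the probability, given the directions, that $T(0,r_k)>\ell_k$ for the field $X_n$.

*Recursion.* Write $r=r_k$. Take $r$-nets of the spheres of radii $r_{k+1}$ and $2r_{k+1}$, each with at most $Cr^{\gamma d}$ points. If $T(0,r_{k+1})>\ell_{k+1}$, then $T(x,r)$ and $T(y,r)$ exceed $\ell_{k+1}$ for some $x$ in the first net and $y$ in the second.

Fix such a pair, and write $X_n=X'+X''$, where $X''$ gathers the bands with $|(x-y)\cdot U_i|\le5r$. Since $|x-y|\ge r^{1+\gamma}$, their proportion is at most $s(5r^{-\gamma})$. By (3), Dudley's bound and Gaussian concentration, we can fix $C_1$ so that $|X''|\le\eta_k$ on $B(x,2r)\cup B(y,2r)$, except with probability $1/r$.

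For every other band, the projections of these two balls are at distance at least $r$. The covariance of $X'$ between the balls is thus at most $C_0r^{-\beta}$ in absolute value. Apply (10) to $X'$ with $t=\ell_k+\eta_k$ and $\eta=\eta_k$. The probability for the pair $(x,y)$ is at most
$$(p_k+1/r)^2+4C_0r^{-\beta/2}+1/r.$$
Summing over pairs gives
$$p_{k+1}\le Cr_k^{2\gamma d}\big(p_k^2+r_k^{-\beta/2}\big). \tag{12}$$
By the choice of $b$ and $\gamma$, if $r_0$ is large, then $p_0\le r_0^{-b}$ implies $p_k\le r_k^{-b}$ for all $k$.

*Initial scale.* By the law of large numbers and the uniform Hölder bound in (3), for almost every sequence of directions, $X_n$ converges in law to $X$ in the space of continuous functions on $B(0,2r_0)$. Hence, for fixed large $r_0$, we have $p_0\le r_0^{-b}$ with probability tending to one as $n\to\infty$.

*Total sprinkling.* The sequence $\log r_k$ is geometric, and the scales with $5r_k^{-\gamma}>n^{-4d}$ satisfy $\log r_k\le C\log n$. So (11) gives
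$$\sum_{k:\,r_k\le L}\eta_k\le C\sum_{k\ge0}\Big(\sqrt{r_k^{-\gamma}\log r_k}+r_k^{-\beta/4}\Big)+C\sqrt{n^{-1/3}\log n}+C\sqrt{\frac{\log L}{n}}.$$
Choose $r_0$, and then $\lambda_+$, large enough. For large $L$ and $n\geq\lambda_+\log L$, the right side is smaller than $(\ell-\ell_0)/3$. Thus $\ell_k\le\ell$ whenever $r_k\le L$.

Let $k$ be the largest index with $r_k\le L/10$. The cube is covered by $Cr_k^{\gamma d}$ balls $B(x,r_k)$. On $\mathcal C_{n,L}(\ell)$, one of them satisfies $T(x,r_k)>\ell_k$. Therefore
$$\mathbb P(\mathcal C_{n,L}(\ell))\le Cr_k^{\gamma d-b}+o(1)\longrightarrow0.$$

*Finiteness of $\ell_*$.* By (3) and the bounded density, $|K(x)|\le C|x|^{-\beta}$. The recursion (12) thus holds for the target itself, with $X''=0$ and $\eta_k=r_k^{-\beta/4}$. Take $b=\beta/4$, choose $\gamma$ as before and $r_0$ large, and then take $\ell_0$ so large that $p_0\le r_0^{-b}$. The last covering argument gives polynomial decay of the crossing probability at the finite level $\ell_0+3\sum_k\eta_k$. □
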